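\documentclass[10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\divg}{div}
\newcommand{\Ma}{\mathcal{M}_{\alpha}}
\newcommand{\Mc}{\mathcal{M}_{\mathrm{c}}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\Sub}{\mathcal{S}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\dns}{\mathsf{d}_{\alpha}}
\newcommand{\Da}[1]{D_{\alpha}(#1\,\|\,\pi)}
\newcommand{\renyi}{R{\'e}nyi}

\begin{document}

\title[Vanishing of the R{\'e}nyi-Wasserstein distance]
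{Vanishing of the R{\'e}nyi-Wasserstein distance\\ for Fokker-Planck equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cao, Lu and Lu wrote the Fokker-Planck equation as a formal gradient flow of
the \renyi{} divergence $D_\alpha$ and proposed the associated distance for
further study. For uniformly convex potentials, we show that this distance is
identically zero for every order $\alpha\neq1$. We also compute it when the
connecting curves are confined to a sublevel set $\{D_\alpha<R\}$. For
$1<\alpha\le2$ it is then exactly $\sqrt{\alpha}\,e^{-(\alpha-1)R/2}$ times the
distance of Dolbeault, Nazaret and Savar\'e. For $0<\alpha<1$ and for
$\alpha>2$ it still vanishes, and this needs no convexity of the potential.
\end{abstract}

\maketitle

\section{Introduction and main results}

This paper concerns the geometry behind the Fokker-Planck equation
\begin{equation}\label{eq:fp}
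\partial_t p_t=\divg(p_t\nabla V)+\Delta p_t
\qquad\text{on }\RR^d,\quad d\ge1 .
\end{equation}
Throughout, $V$ is smooth and $\pi:=e^{-V}$ is a probability density; densities
are identified with the corresponding measures. Some of our results need the
Bakry-\'Emery condition
\begin{equation}\label{eq:BE}
D^2V\ge K\,\mathbf{I}_d\quad\text{on }\RR^d,\qquad K>0 .
\end{equation}
Since the work of Jordan, Kinderlehrer and Otto \cite{JKO}, equation
\eqref{eq:fp} has been understood as the Wasserstein gradient flow of the
relative entropy. This combines two facts: a formal identity involving a metric
tensor \cite{Otto}, and the theorem that this tensor generates a true distance
\cite{BB}. The second is what gives access to variational time discretizations,
contraction estimates and transport inequalities \cite{AGS}.

The same equation has other gradient flow structures. For $\alpha>0$, a density
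$p$ and a vector field $m$, put
\begin{equation}\label{eq:ZE}
Z(p):=\int p^{\alpha}\pi^{1-\alpha}\ud x,\qquad
E(p,m):=\int |m|^2p^{\alpha-2}\pi^{1-\alpha}\ud x .
\end{equation}
For $1<\alpha\le2$, Dolbeault, Nazaret and Savar\'e \cite{DNS1} introduced the
distance
\begin{equation}\label{eq:dns}
\dns(p,q)^2:=\inf\Bigl\{\int_0^1E(p_s,m_s)\ud s\ :\
\partial_s\mu_s+\divg m_s=0,\ \mu_0=p,\ \mu_1=q\Bigr\}.
\end{equation}
Here $(\mu_s)$ is a weakly continuous curve of probability measures, $p_s$ is
the density of the absolutely continuous part of $\mu_s$, the equation holds in
distributions, and the integrand of $E$ is extended to $p=0$ by lower
semicontinuity. In particular, $\mathsf{d}_2$ is a weighted $\dot H^{-1}$
distance. Under \eqref{eq:BE}, equation \eqref{eq:fp} is the gradient flow for
$\dns$ of $(Z-1)/(\alpha(\alpha-1))$, a multiple of the Tsallis divergence
\cite{DNS2}. This theory, like that of \cite{CLSS}, requires a concave mobility.
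Here the mobility is $h\mapsto h^{2-\alpha}$, whose concavity is equivalent to
the convexity of the integrand of $E$.

\subsection*{Motivation and main results}
From now on $\alpha\in(0,\infty)\setminus\{1\}$. The \renyi{} divergence of
order $\alpha$ is
\[
\Da{p}=\frac{1}{\alpha-1}\ln Z(p).
\]
Cao, Lu and Lu \cite{CLL} proved that it decays exponentially along
\eqref{eq:fp} under \eqref{eq:BE}. Estimates of this kind have since been
refined and extended; see \cite{VW,CELSZ,LiLu}. The other contribution of
\cite{CLL} is the metric tensor
\begin{equation}\label{eq:tensor}
g_{\alpha,p}(\nu,\nu):=\frac{\alpha}{Z(p)}
\int|\nabla\Psi_\nu|^2p^{\alpha}\pi^{1-\alpha}\ud x,
\qquad \nu+\divg(p\nabla\Psi_\nu)=0,
\end{equation}
on the set $\Ma$ of smooth probability densities with finite divergence. For
this tensor, \eqref{eq:fp} is formally the gradient flow of $\Da{\cdot}$. Those
authors defined the corresponding \emph{$(\alpha,r)$-Wasserstein distance}
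$W_{\alpha,r}$ and left its study open \cite[end of Sect.~2]{CLL}. We know of no
later work on it. Our aim is to decide how far this formal structure can be
upgraded to a metric one.

We first fix the conventions. As usual, $\nabla\Psi_\nu$ is the unique weak
solution, if there is one, in the closure $H_p$ of
$\{\nabla f:f\in C_c^\infty\}$ in $L^2(p;\RR^d)$. We give the convex set $\Ma$
the topology of the norm
\[
\|f\|:=\|f/\pi\|_{L^a(\pi)},\qquad a:=\max\{\alpha,1\}.
\]
For $\alpha>1$ we have $Z(p)=\|p\|^\alpha$. For $\alpha<1$, $Z$ is concave and
$|Z(p)-Z(q)|\le\|p-q\|^\alpha$. In both cases $Z$ is uniformly continuous on
bounded sets, and the sublevel sets
\[
\Sub_R:=\{p\in\Ma:\Da{p}<R\}
\]
are open and convex. We write $\Mc$ for the set of positive $p\in\Ma$ such that
$p-\pi$ has compact support.

\begin{definition}[Restricted $(\alpha,r)$-Wasserstein distance]
A continuous curve $\gamma:[0,1]\to\Ma$ is \emph{admissible} if it is smooth and
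positive on $(0,1)\times\RR^d$, and $\nabla\Psi_{\dot\gamma_s}$ exists for
$0<s<1$ and is jointly measurable. Its speed is
$|\dot\gamma_s|:=g_{\alpha,\gamma_s}(\dot\gamma_s,\dot\gamma_s)^{1/2}$ and its
length is $L(\gamma):=\int_0^1|\dot\gamma_s|\ud s$. For $\UU\subset\Ma$ and
$1\le r<\infty$, let
\[
W^{\UU}_{\alpha,r}(p,q):=\inf_\gamma
\Bigl(\int_0^1|\dot\gamma_s|^r\ud s\Bigr)^{1/r},
\]
where $\gamma$ ranges over the admissible curves in $\UU$ from $p$ to $q$. The
choice $\UU=\Ma$ gives the distance $W_{\alpha,r}$ of \cite{CLL}.
\end{definition}

\begin{theorem}\label{thm:main}
Let $d\ge1$ and $1\le r<\infty$.
\begin{enumerate}[(i)]
\item If $\alpha\in(0,1)\cup(2,\infty)$, then for every connected open set
$\UU\subset\Ma$, and in particular for every sublevel set,
\[
W^{\UU}_{\alpha,r}(p,q)=0\qquad\text{for all }p,q\in\UU .
\]
\item If $\alpha\in(1,2]$ and $V$ satisfies \eqref{eq:BE}, then for every
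$R\in(0,\infty)$,
\begin{equation}\label{eq:exact}
W^{\Sub_R}_{\alpha,r}(p,q)=\sqrt{\alpha}\;e^{-(\alpha-1)R/2}\,\dns(p,q)
\qquad\text{for all }p,q\in\Sub_R .
\end{equation}
This number is finite, and it is positive when $p\ne q$.
\end{enumerate}
In both cases, if $p,q\in\Mc$, the infimum is approached by curves that are
smooth and positive on $[0,1]\times\RR^d$, each equal to $\pi$ outside a compact
set.
\end{theorem}

Let $R_0:=\max\{\Da{p},\Da{q}\}$. A curve from $p$ to $q$ of length less than
$\eps$ exists in $\Sub_R$ exactly when $R>R_0$ and
$W^{\Sub_R}_{\alpha,1}(p,q)<\eps$. This observation, and the limit $R\to\infty$
in \eqref{eq:exact}, give the following.

\begin{coro}\label{cor:zero}
Assume \eqref{eq:BE}. Then $W_{\alpha,r}\equiv0$ on $\Ma$ for every
$\alpha\ne1$ and $1\le r<\infty$. Moreover, among admissible curves from $p$ to
$q\ne p$, and for every $\eps>0$,
\[
\inf_{L(\gamma)<\eps}\ \max_{s}\Da{\gamma_s}=
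\begin{cases}
R_0, & \alpha\in(0,1)\cup(2,\infty);\\[1mm]
\max\Bigl\{R_0,\ \dfrac{2}{\alpha-1}
\ln\dfrac{\sqrt\alpha\,\dns(p,q)}{\eps}\Bigr\}, & \alpha\in(1,2].
\end{cases}
\]
\end{coro}

\begin{remark}
The formal identity and the decay theorem of \cite{CLL} are unaffected, but
their metric interpretation fails. For instance, the scheme that minimizes
$\Da{q}+W_{\alpha,2}(p,q)^2/(2\tau)$ over $q$ reaches $\pi$ in one step, for
every $p$ and every step size $\tau$. For $1<\alpha\le2$, confinement to
$\Sub_R$ restores a distance. However, the factor $1/Z(p)$ in
\eqref{eq:tensor}, which accounts for the difference between the \renyi{} and
Tsallis divergences, survives in \eqref{eq:exact} only as a constant.
\end{remark}

\begin{remark}\label{rem:robust}
For $\alpha\notin[1,2]$ the degeneracy cannot be cured by rescaling the tensor.
Part (i) holds for any tensor bounded above by $F(p)\,g_{\alpha,p}$ with $F$
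locally bounded on $\Ma$, since a polygon from $p$ to $q$ has a connected open
neighborhood on which $F$ is bounded. In particular, the infimum
\eqref{eq:dns}, taken over admissible curves, is zero for these orders. Thus,
among the mobilities $h^{2-\alpha}$ with $\alpha>0$, concavity is needed even to
obtain a nonzero distance. The choice of topology matters here: under two-sided
pointwise bounds on $p/\pi$, the tensor \eqref{eq:tensor} is comparable to the
Wasserstein tensor.
\end{remark}

The proof rests on three constructions. First, we break the density into small
grains separated by nearly empty walls. This costs almost nothing, and for the
granular density a given smooth velocity field is nearly a gradient
(Lemma~\ref{lem:grains}). Second, for $\alpha\notin[1,2]$ we let thin traveling
layers carry the whole flux while the remaining mass stays at rest
(Lemma~\ref{lem:profile}). The layers are very dense when $\alpha<1$ and nearly
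empty when $\alpha>2$. Third, for $1<\alpha\le2$ we build a narrow spike that
raises $Z$ almost to its largest permitted value, which makes all other
movement cheaper (Lemma~\ref{lem:spike}).

Vanishing geodesic distance is a known phenomenon for other weak Riemannian
metrics. Michor and Mumford \cite{MM} proved it for $L^2$ metrics on spaces of
submanifolds and diffeomorphisms; see also \cite{JM}. Our layers adapt their
idea of compression waves, in the form of the laminates used in homogenization.
The grains are close in spirit to the microdroplets by which Liu, Pego and
Slep\v{c}ev \cite{LPS} relaxed an incompressibility constraint.

\subsection*{Contribution}
For uniformly convex potentials we determine the distance proposed in
\cite{CLL}, both on the whole space and on every sublevel set, for all orders
$\alpha\ne1$ and in all dimensions. The orders for which a bound on the
divergence prevents the collapse are exactly $1<\alpha\le2$. For these we find
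the exact height that a short curve must climb.

Sect.~\ref{sec:grains} shows that the restriction to gradient velocities in
\eqref{eq:tensor} can be dropped when bounding the distance.
Sect.~\ref{sec:proof} proves Theorem~\ref{thm:main}.

\section{Removing the gradient constraint}\label{sec:grains}

A \emph{motion} is a pair $(p_s,m_s)_{s\in[0,1]}$, smooth on
$[0,1]\times\RR^d$, with $p_s\in\Mc$, with $m$ compactly supported, and with
$\partial_sp_s+\divg m_s=0$. We call $m_s$ its flux and $v_s=m_s/p_s$ its
velocity. Other compact parameter intervals are allowed by rescaling. Every
function in $C_c^\infty$ with zero integral is the divergence of a $C_c^\infty$
field, so straight segments in $\Mc$ are motions.

Along a motion, $\nabla\Psi_{\dot p_s}$ is the orthogonal projection of $v_s$
onto $H_{p_s}$ in $L^2(p_s)$. The ratio $p_s/\pi$ is bounded above and away from
zero, and is continuous in $s$ for the uniform norm. Hence $H_{p_s}=H_\pi$, and
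the curve is admissible with continuous speed. For an open set $\UU$ and
$p,q\in\UU\cap\Mc$, let
\[
\ell_\UU(p,q):=\inf\{\text{lengths of motions in $\UU$ from $p$ to $q$}\}.
\]
Motions can be reversed. They can also be concatenated, after a change of
parameter that is constant near the endpoints. So $\ell_\UU$ is symmetric and
satisfies the triangle inequality.

It will be enough to estimate lengths. Indeed,
$W^\UU_{\alpha,r}\ge W^\UU_{\alpha,1}$ by Jensen's inequality. Conversely, all
curves constructed for Theorem~\ref{thm:main} have continuous speed on $(0,1)$.
For such a curve choose a smooth $\sigma(s)>|\dot\gamma_s|$, smooth up to the
endpoints in the case of a motion, with $\int_0^1\sigma\le L(\gamma)+\delta$. In
the parameter $\int_0^s\sigma/\int_0^1\sigma$ the speed is everywhere at most
$L(\gamma)+\delta$.

The first lemma says that fine oscillations can be created at negligible cost.

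\begin{lemma}\label{lem:segment}
Let $p,p^N\in\Mc$ be equal to $\pi$ outside a fixed ball $B$. Suppose that
$C^{-1}\le p^N/\pi\le C$ and that $p^N\to p$ in distributions. Then the length
of the segment from $p$ to $p^N$ tends to zero.
\end{lemma}

\begin{proof}
The functions $\nu_N=p^N-p$ have zero integral and tend to zero weakly in
$L^2(B)$. At a point $\gamma_s$ of the segment, the speed is at most a constant
times
\[
\|\nabla\Psi_{\nu_N}\|_{L^2(\gamma_s)}
=\sup\Bigl\{\int_B\nu_Nf\ud x:\ f\in C_c^\infty,\
\int|\nabla f|^2\gamma_s\ud x\le1\Bigr\}.
\]
After subtracting their means over $B$, these test functions lie in a compact
subset of $L^2(B)$ independent of $s$ and $N$, by the Poincar\'e inequality and
Rellich's theorem. Weak convergence is uniform on compact sets.
\end{proof}

The field $\nabla\Psi_\nu$ minimizes the energy with weight $p$, whereas
\eqref{eq:tensor} measures it with weight $p^\alpha\pi^{1-\alpha}$. For $d\ge2$,
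the speed of a motion may therefore exceed the integrand in the next lemma.

\begin{lemma}[Grains]\label{lem:grains}
For every motion $(p_s,m_s)$ in an open set $\UU\subset\Ma$,
\begin{equation}\label{eq:grains}
\ell_\UU(p_0,p_1)\le\int_0^1
\Bigl(\frac{\alpha\,E(p_s,m_s)}{Z(p_s)}\Bigr)^{1/2}\ud s .
\end{equation}
\end{lemma}

\begin{proof}
Fix $\theta,\eps\in(0,\frac12)$. Choose a function $0\le\beta\le1$ and a vector
field $\chi$, smooth and compactly supported in $(0,1)^d$, such that
$\int\beta\ge1-\theta$ and $\chi(y)=y$ on $\{\beta>0\}$. Extend both
$\mathbb{Z}^d$-periodically. Let $w$ be the function $\eps+(1-\eps)\beta$
divided by its mean. Then
\begin{equation}\label{eq:w}
\eps\le w\le\frac1{1-\theta},\qquad w\le2\eps\ \text{ on }\{\beta=0\},\qquad
\int_{(0,1)^d}|w-1|\le4\theta .
\end{equation}
Let $B$ be a ball containing the supports of all $m_s$ and $p_s-\pi$. Take
$\zeta\in C_c^\infty$ with $0\le\zeta\le1$ and $\zeta=1$ on $B$, and set
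\[
u_N(x):=1-\zeta(x)+c_N\,\zeta(x)\,w(Nx),
\]
where $c_N$ is determined by $\int p_0u_N=1$. By periodic averaging, $c_N\to1$
and $u_N\to1$ in distributions.

Let $X_s$ be the flow of $v_s=m_s/p_s$ and let $Y_s=X_s^{-1}$. These maps
preserve $B$ and fix each point outside it. The densities
\[
p^N_s:=(X_s)_\#(p_0u_N)=p_s\cdot(u_N\circ Y_s)
\]
form a motion with the same velocity $v_s$. In the rest of the proof $N$ is
large in terms of $\theta$ and $\eps$. The constants $C$ depend only on the
given motion, $\pi$ and $\alpha$, while $C_\theta$ may also depend on $\theta$.
By \eqref{eq:w},
\begin{equation}\label{eq:close}
\frac{\eps}{C}\le\frac{p_s^N}{\pi}\le C,\qquad
\|p^N_s-p_s\|^a\le C\int p_0\,|u_N-1|\ud x\le C\theta .
\end{equation}
The set $\{p_s\}$ is compact. So for small $\theta$ the new motion lies in
$\UU$, as do the segments from $p_0$ to $p_0^N$ and from $p_1^N$ to $p_1$. By
Lemma~\ref{lem:segment}, the lengths of these two segments tend to zero as
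$N\to\infty$.

To estimate the speed of $p^N$, consider the $C_c^\infty$ function
\[
f_s:=\frac1N\,\bigl((DY_s)^{-\mathsf T}v_s\bigr)\cdot\chi(NY_s).
\]
Both $f_s$ and $v_s$ vanish outside $B$. Where $\beta(NY_s)>0$ we have
$D\chi(NY_s)=\mathbf{I}_d$, and hence $|\nabla f_s-v_s|\le C_\theta/N$. On the
rest of $B$ we have $|\nabla f_s-v_s|\le C_\theta$ and $p_s^N\le C\eps$. The
projection $\nabla\Psi^N_s$ of $v_s$ in $L^2(p^N_s)$ therefore satisfies, for
$N^{-2}\le\eps$,
\[
\int|\nabla\Psi_s^N-v_s|^2p_s^N\ud x
\le\int|\nabla f_s-v_s|^2p_s^N\ud x\le C_\theta\,\eps .
\]
By \eqref{eq:close}, $(p^N_s/\pi)^{\alpha-1}\le C\max\{1,\eps^{\alpha-1}\}$ on
$\RR^d$. The triangle inequality now gives
\[
\Bigl(\int|\nabla\Psi_s^N|^2(p_s^N)^\alpha\pi^{1-\alpha}\ud x\Bigr)^{1/2}
\le\Bigl(\frac{c_N}{1-\theta}\Bigr)^{\alpha/2}E(p_s,m_s)^{1/2}
+C_\theta\,\eps^{\min\{\alpha,1\}/2}.
\]
Finally, \eqref{eq:close} shows that $|Z(p_s^N)-Z(p_s)|$ is bounded by a
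quantity that depends only on $\theta$ and tends to zero with it. Letting
$N\to\infty$, then $\eps\to0$, and then $\theta\to0$ proves \eqref{eq:grains}.
\end{proof}

We shall also use that $\Mc$ is dense in $\Ma$. To see this, take smooth
compactly supported cutoffs $0\le\zeta_n\uparrow1$ and put
$b_n=\int\zeta_n\pi/\int\zeta_np$. Then
$\pi+(1-\frac1n)\zeta_n(b_np-\pi)$ belongs to $\Mc$ and tends to $p$ by dominated
convergence.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We first reduce part (i) to finding a periodic profile in one variable. Cases
(I) and (II) supply the profile, and Case (III) proves part (ii).

\subsection{Traveling layers}
Call a segment $(p_s)$ in $\Mc$ \emph{elementary} if it has a flux $j(x)\,e$,
where $e$ is a fixed unit vector and $0\le j\in C_c^\infty$.

\begin{lemma}[Profiles]\label{lem:profile}
Let $\alpha\in(0,1)\cup(2,\infty)$, let $(p_s)$ be an elementary segment, and
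let $\delta>0$. There are $c\in\RR$ and a smooth function $\rho(s,x,y)$ on
$[0,1]\times\RR^d\times(\RR/\mathbb{Z})$ with the following properties. It
vanishes where $j(x)=0$, it has mean zero in $y$, it satisfies $p_s+\rho>0$, and
for every $s$,
\begin{align}
\iint|\rho|^a\,\pi^{1-a}\ud y\ud x&\le\delta,\label{eq:prof1}\\
\iint(j+c\rho)^2(p_s+\rho)^{\alpha-2}\pi^{1-\alpha}\ud y\ud x&\le\delta.
\label{eq:prof2}
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}\,(i), given Lemma \ref{lem:profile}]
Consider first an elementary segment in $\UU$. The primitive
$A(s,x,y)=\int_0^y\rho(s,x,z)\ud z$ is periodic in $y$. Define
\begin{gather*}
\phi_N(s,x):=\frac1NA\bigl(s,x,N(x\cdot e-cs)\bigr),\\
p_s^N:=p_s+e\cdot\nabla\phi_N,\qquad m_s^N:=(j-\partial_s\phi_N)\,e .
\end{gather*}
This pair solves the continuity equation exactly, and $p_s^N$ has mass one.
With $\rho$ evaluated at $y=N(x\cdot e-cs)$, we have
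\[
p^N_s=p_s+\rho+O(1/N),\qquad m^N_s=(j+c\rho)\,e+O(1/N).
\]
The errors are uniform and supported in the support of $j$. Hence $(p^N,m^N)$
is a motion for large $N$. By periodic averaging, $p_s^N\to p_s$ in
distributions, while $\|p_s^N-p_s\|^a$ and $E(p_s^N,m_s^N)$ converge, uniformly
in $s$, to the left sides of \eqref{eq:prof1} and \eqref{eq:prof2}.

For small $\delta$ and large $N$, this motion and the segments joining its ends
to $p_0$ and $p_1$ therefore lie in $\UU$, and $Z(p_s^N)\ge\frac12Z(p_s)$.
Lemmas~\ref{lem:segment} and~\ref{lem:grains} give
$\ell_\UU(p_0,p_1)\le C\sqrt\delta$, with $C$ independent of $\delta$. Thus
$\ell_\UU(p_0,p_1)=0$.

Next, take any segment in $\UU$ with endpoints $p,q\in\Mc$. Every real function
in $C_c^\infty$ is a difference of two nonnegative ones, so
\[
q-p=-\sum_{i=1}^{2d}\divg(j_ie_i),\qquad 0\le j_i\in C_c^\infty,
\]
where the $e_i$ are the coordinate vectors and their negatives. Starting from
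$p$, add the $2d$ increments $-\frac1n\divg(j_ie_i)$ in turn, and repeat this
$n$ times. The resulting polygon ends at $q$. It stays within uniform distance
$O(1/n)$ of the segment, with differences supported in a fixed compact set. For
large $n$ it is positive, lies in $\UU$, and has elementary sides. So
$\ell_\UU(p,q)=0$.

Any two points of $\UU$ are linked by a finite chain of overlapping open balls
of $\Ma$ contained in $\UU$. These balls are convex and $\Mc$ is dense.
Therefore $\ell_\UU\equiv0$ on $\UU\cap\Mc$.

Finally, let $p,q\in\UU$ be arbitrary and let $\delta>0$. Take decreasing open
balls $\mathcal{B}_n\subset\UU$ centered at $p$, with radii tending to zero, and
points $p^{(n)}\in\mathcal{B}_n\cap\Mc$. By what we have proved, $p^{(n)}$ and
$p^{(n+1)}$ are joined by a motion in $\mathcal{B}_n$ of length at most
$2^{-n}\delta$. Do the same for $q$, and join $p^{(1)}$ to $q^{(1)}$ by a motion
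in $\UU$ of length at most $\delta$. Concatenate all these motions on intervals
accumulating only at $0$ and $1$. The result is an admissible curve in $\UU$
from $p$ to $q$ of length at most $3\delta$.
\end{proof}

\subsection{Case (I): $\alpha\in(0,1)$}
Here dense layers travel in the direction of the flux.

\begin{proof}[Proof of Lemma \ref{lem:profile} in {\bf Case (I)}]
Let $c>0$ be so large that $u:=j/c\le p_s/2$ for all $s$. Let $k\ge0$ be a
smooth function on $\RR/\mathbb{Z}$ with mean one, supported in an interval of
length $\eps$. Put
\[
\rho:=u(x)\,\bigl(k(y)-1\bigr).
\]
Then $\int|\rho|\ud y\le2u$, so \eqref{eq:prof1} holds for large $c$, whatever
$\eps$ is. Fix such a $c$. We have $j+c\rho=cuk$ and $p_s+\rho\ge p_s/2+uk$.
Since $\alpha<1$, H\"older's inequality gives
\[
\int(j+c\rho)^2(p_s+\rho)^{\alpha-2}\ud y
\le c^2u^\alpha\int k^\alpha\ud y\le c^2u^\alpha\eps^{1-\alpha}.
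\]
Hence \eqref{eq:prof2} holds for small $\eps$.
\end{proof}

\subsection{Case (II): $\alpha\in(2,\infty)$}
Here nearly empty layers travel against the flux. Mass leaves one side of a
layer, crosses it rapidly, and settles on the other side.

\begin{proof}[Proof of Lemma \ref{lem:profile} in {\bf Case (II)}]
Let $c<0$ be such that $u:=j/|c|\le1$, and let $\eta_\eps>0$ be the heat kernel
on $\RR/\mathbb{Z}$ at time $\eps$. Put
\[
\lambda:=\frac{u}{p_s+u},\qquad
k:=\int_0^{\lambda}\eta_\eps(y-z)\ud z,\qquad
\rho:=u-(p_s+u)\,k .
\]
The function $k$ is smooth in $(s,x,y)$, takes values in $[0,1)$, and has mean
$\lambda$ in $y$. So $\rho$ has mean zero and vanishes where $j=0$. From
$|\rho|\le p_s+1$ and $\int|\rho|\ud y\le2u$ we get
$\int|\rho|^\alpha\ud y\le2u(p_s+1)^{\alpha-1}$. Thus \eqref{eq:prof1} holds for
large $|c|$, whatever $\eps$ is. Fix such a $c$. We have
\[
p_s+\rho=(p_s+u)(1-k)>0,\qquad j+c\rho=|c|\,(p_s+u)\,k,
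\]
and therefore
\[
(j+c\rho)^2(p_s+\rho)^{\alpha-2}=c^2(p_s+u)^\alpha\,k^2(1-k)^{\alpha-2}.
\]
As $\eps\to0$, $k$ tends to the indicator of $(0,\lambda)$ in
$L^1(\RR/\mathbb{Z})$, uniformly in $\lambda$. Because $\alpha>2$, the function
$k\mapsto k^2(1-k)^{\alpha-2}$ is continuous on $[0,1]$ and vanishes at both
endpoints. Hence \eqref{eq:prof2} holds for small $\eps$.
\end{proof}

\subsection{Case (III): $\alpha\in(1,2]$}
Write $Z_R:=e^{(\alpha-1)R}$, so that $\Sub_R=\{Z<Z_R\}$. A pair $(\mu,m)$ as in
\eqref{eq:dns} will be called a \emph{competitor}, and
$\int E(p_s,m_s)^{1/2}\ud s$ its \emph{cost}. Changing to a parameter
proportional to $\int_0^s(E^{1/2}+\delta)$ shows that $\dns$ is the infimum of
the costs. In particular, it satisfies the triangle inequality. By the
Cauchy-Schwarz and H\"older inequalities,
\[
\Bigl(\int|m|\ud x\Bigr)^2\le E(p,m)\int p^{2-\alpha}\pi^{\alpha-1}\ud x
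\le E(p,m).
\]
So a competitor of finite cost has integrable flux, and
\begin{equation}\label{eq:weak}
\Bigl|\int f\,(p-q)\ud x\Bigr|\le\|\nabla f\|_\infty\,\dns(p,q),
\qquad f\in C_c^\infty .
\end{equation}
An admissible curve $\gamma$ in $\Sub_R$ has the flux
$m_s=\gamma_s\nabla\Psi_{\dot\gamma_s}$, for which
$|\dot\gamma_s|^2=\alpha E(\gamma_s,m_s)/Z(\gamma_s)$. This gives the lower
bound
\begin{equation}\label{eq:lower}
L(\gamma)\ge\sqrt{\alpha/Z_R}\ \dns(\gamma_0,\gamma_1).
\end{equation}
The matching upper bound comes from the next two lemmas.

\begin{lemma}[Spike]\label{lem:spike}
For every motion $(p_s,m_s)$ in $\Sub_R$,
\[
\ell_{\Sub_R}(p_0,p_1)\le\sqrt{\alpha/Z_R}\int_0^1E(p_s,m_s)^{1/2}\ud s .
\]
\end{lemma}

\begin{proof}
Fix $\delta>0$ with $\max_sZ(p_s)<Z_R-2\delta$. It suffices to prove the bound
with $Z_R-2\delta$ in place of $Z_R$. By subdividing the motion and using the
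triangle inequality, we may assume that $Z(p_s)$ varies by at most $\delta$. Put
$z:=Z_R-\delta-\max_sZ(p_s)>0$.

Choose a ball $B(x_0,1)$ on which $p_s=\pi$ and $m_s=0$ for all $s$. Take
$\zeta\in C_c^\infty(B(0,1))$ with $0\le\zeta\le1$ and $\zeta=1$ on
$B(0,\frac12)$. For $0<\eps<1$, let $\sigma_t$ be the image of $\pi$ under the
time-$t$ flow of
\[
v(x):=-(x-x_0)\,\zeta\bigl((x-x_0)/\eps\bigr),\qquad |v|\le\eps .
\]
Then $\sigma_t=\pi$ outside $B(x_0,\eps)$, and $\sigma_t\ge C^{-1}e^{dt}$ on
$B(x_0,\eps e^{-t}/2)$. Hence
$Z(\sigma_t)\ge C^{-1}\eps^de^{d(\alpha-1)t}$, with $C$ independent of $\eps$
and $t$. The first time $t_\eps$ at which $Z(\sigma_t)=1+z$ is therefore
$O(\ln(1/\eps))$ as $\eps\to0$. Since $p_s-\pi$ and $\sigma_t-\pi$ have disjoint
supports,
\[
Z(p_s+\sigma_t-\pi)=Z(p_s)+Z(\sigma_t)-1 .
\]
Follow the densities $p_s+\sigma_t-\pi$ along the path
\[
(s,t):\quad(0,0)\to(0,t_\eps)\to(1,t_\eps)\to(1,0).
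\]
On all three legs $Z\le Z_R-\delta$. On the first and last the velocity is
$\pm v$, so $E\le\eps^2Z$. On the middle leg the flux is $m_s$, the value of $E$
is $E(p_s,m_s)$, and $Z\ge Z_R-2\delta$. Lemma~\ref{lem:grains} yields
\[
\ell_{\Sub_R}(p_0,p_1)\le2\sqrt\alpha\,\eps\,t_\eps
+\Bigl(\frac{\alpha}{Z_R-2\delta}\Bigr)^{1/2}\int_0^1E(p_s,m_s)^{1/2}\ud s ,
\]
and we let $\eps\to0$.
\end{proof}

\begin{lemma}[Approximation lemma]\label{lem:approx}
Assume \eqref{eq:BE} and let $p,q\in\Mc$.
\begin{enumerate}[(a)]
\item If $p,q\in\Sub_R$, then $\dns(p,q)$ is the infimum of the costs of the
motions in $\Sub_R$ from $p$ to $q$.
\item We have $\dns(p,q)\le C\|p-q\|^{\alpha/2}$, where $C$ depends only on
$\alpha$ and $K$.
\end{enumerate}
\end{lemma}

Apart from the reduction to compactly supported motions, this lemma belongs to
the theory of \cite{DNS1,DNS2}. From those papers we borrow the monotonicity of
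the action under convolution and under the semigroup. A full proof is given
after that of the theorem.

\begin{proof}[Proof of Theorem \ref{thm:main}\,(ii)]
The lower bound in \eqref{eq:exact} is \eqref{eq:lower}, and positivity follows
from \eqref{eq:weak}. Together with Lemmas~\ref{lem:spike}
and~\ref{lem:approx}(a), the lower bound gives
\begin{equation}\label{eq:compact}
\ell_{\Sub_R}(p,q)=\sqrt{\alpha/Z_R}\ \dns(p,q),\qquad p,q\in\Sub_R\cap\Mc .
\end{equation}

Now let $p\in\Sub_R$ be arbitrary. Choose $p^{(n)}\in\Sub_R\cap\Mc$ with
$\|p^{(n)}-p\|\le2^{-n}$. Choose also $R_n\le R$ with $R_n\to\Da{p}$ and
$p^{(n)},p^{(n+1)}\in\Sub_{R_n}$. By \eqref{eq:compact} and
Lemma~\ref{lem:approx}(b), these two points are joined by a motion in
$\Sub_{R_n}$ of length $O(2^{-n\alpha/2})$.

Let $\gamma^{(n)}$ be any point on the $n$-th motion. By \eqref{eq:lower} and
\eqref{eq:weak}, $\gamma^{(n)}\to p$ in distributions. Also
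$\limsup_n\|\gamma^{(n)}\|\le\|p\|$ by the choice of $R_n$. Thus
$\gamma^{(n)}/\pi\to p/\pi$ weakly in $L^\alpha(\pi)$, and then strongly by
uniform convexity. The concatenation of the motions with index at least $n$ is
therefore continuous at $p$. It joins $p^{(n)}$ to $p$ in $\Sub_R$ with length
tending to zero, and \eqref{eq:lower} shows that $\dns(p^{(n)},p)\to0$.

Do the same for $q$, and apply \eqref{eq:compact} to $p^{(n)}$ and $q^{(n)}$. We
find that $\dns(p,q)$ is finite, and we obtain admissible curves in $\Sub_R$
from $p$ to $q$ whose lengths tend to $\sqrt{\alpha/Z_R}\,\dns(p,q)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:approx}]
\emph{Step 1: regularization.} Let $(\mu,m)$ be a competitor from $p$ to $q$
with $\mathcal{A}:=\int_0^1E(p_s,m_s)\ud s<\infty$. We construct motions from
$p$ to $q$ of cost at most $\mathcal{A}^{1/2}+o(1)$. If in addition
$\mu_s=p_s$ and $Z(p_s)\le Z_*$ for all $s$, these motions will also satisfy
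$Z\le Z_*$.

Place the origin at the minimum of $V$. For $\delta>0$ let
\[
T(x):=\frac{x}{\sqrt{1+\delta|x|^2}} .
\]
This is a $1$-Lipschitz diffeomorphism of $\RR^d$ onto a ball. With
$b=\delta|x|^2$, its Jacobian is $(1+b)^{-(d+2)/2}$. By \eqref{eq:BE},
$V-K|x|^2/2$ is nondecreasing along rays from the origin. Using
$\ln(1+b)\le b/\sqrt{1+b}$, we obtain
\[
\ln\frac{T_\#\pi}{\pi}(Tx)\le\frac{d+2}{2}\ln(1+b)
-\frac{K}{2\delta}\,\frac{b^2}{1+b}\le\frac{(d+2)^2\delta}{8K}=:\ln\kappa .
\]
Extend $\mu_s$ by $p$ for $s<0$ and by $q$ for $s>1$, with zero flux. Let $\eta$
be a mollifier in $(s,x)$ of radius less than $\delta$, and put
\[
\hat\mu:=\eta*T_\#\mu,\qquad \hat m:=\eta*T_\#(DT\,m),\qquad
\hat\pi:=\eta*T_\#\pi .
\]
Since $m$ is integrable, the continuity equation for $(\mu,m)$ may be tested
with $f\circ T$, for $f\in C_c^\infty$. So $(\hat\mu,\hat m)$ solves it too. Set
$\lambda:=1/((1+\delta)\kappa)<1$. As $T_\#\pi\le\kappa\pi$ has bounded support,
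we can take the radius of $\eta$ so small that $\lambda\hat\pi<\pi$. Then
\[
p'_s:=(\pi-\lambda\hat\pi)+\lambda\hat\mu_s,\qquad m'_s:=\lambda\hat m_s,
\qquad s\in[-\delta,1+\delta],
\]
is a motion.

Both integrands in \eqref{eq:ZE}, extended by lower semicontinuity, are convex
and homogeneous of degree one in $(p,m,\pi)$. By a change of variables, the
bound $|DT\,m|\le|m|$ and Jensen's inequality, their integrals do not increase
when all the arguments are pushed forward and mollified. The integrand of $E$ is
also nonincreasing in $p$ and in $\pi$. Hence
$\int E(p'_s,m'_s)\ud s\le\lambda\mathcal{A}$, and the cost is at most
$((1+2\delta)\mathcal{A})^{1/2}$. Under the additional hypothesis, subadditivity
of the integrand of $Z$ gives $Z(p'_s)\le(1-\lambda)+\lambda Z_*\le Z_*$.

It remains to correct the endpoints. Write $p-\pi=\divg M$ with
$M\in C_c^\infty$, and define $\hat M$ in the same way as $\hat m$. Then
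$p'_{-\delta}-p=\divg(\lambda\hat M-M)$. As $\delta\to0$, both
$\lambda\hat M-M$ and its divergence tend to zero uniformly, with supports in a
fixed ball. The segment from $p$ to $p'_{-\delta}$ thus has cost $o(1)$, and it
preserves the bound on $Z$ by convexity. The same applies at $q$.

\smallskip
\emph{Step 2: the semigroup.} Let $P_t$ be the symmetric Markov semigroup on
$L^2(\pi)$ generated by $\LL=\Delta-\nabla V\cdot\nabla$. Under \eqref{eq:BE} we
have the Poincar\'e inequality
$K\operatorname{Var}_\pi f\le\int|\nabla f|^2\ud\pi$ and the gradient bound
$|\nabla P_tf|^2\le e^{-2Kt}P_t|\nabla f|^2$, for $f\in H^1(\pi)$; see
\cite{BGL}. For $h$ bounded above and away from zero, and $\nu\in L^2(\pi)$ of
mean zero, define the Hilbert norm
\[
|\nu|_h:=\sup\Bigl\{\int\nu f\ud\pi:\ f\in H^1(\pi),\
\int|\nabla f|^2h^{2-\alpha}\ud\pi\le1\Bigr\}.
\]
Then $|\nu|_h^2$ is the minimum of $E(h\pi,m)$ subject to $\nu\pi+\divg m=0$.
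The minimal flux is $h^{2-\alpha}\pi\nabla\psi$, where $\psi$ is the Riesz
representative of $\nu$. The gradient bound, symmetry, and the concavity
inequality $P_t(h^{2-\alpha})\le(P_th)^{2-\alpha}$ give
\[
\int|\nabla P_tf|^2h^{2-\alpha}\ud\pi
\le e^{-2Kt}\int|\nabla f|^2(P_th)^{2-\alpha}\ud\pi .
\]
By duality,
\begin{equation}\label{eq:contract}
|P_t\nu|_{P_th}\le e^{-Kt}|\nu|_h .
\end{equation}
Put $\FF(h):=\int h^\alpha\ud\pi/(\alpha(\alpha-1))$. If $h$ is also in the
domain of $\LL$, the Riesz representative of $-\LL h$ is
$h^{\alpha-1}/(\alpha-1)$. Consequently
\begin{equation}\label{eq:gradF}
\langle-\LL h,\nu\rangle_h=\frac1{\alpha-1}\int h^{\alpha-1}\nu\ud\pi
=\FF'(h)[\nu].
\end{equation}

\smallskip
\emph{Step 3: proof of (a).} By Step 1 there is a motion $(h_s\pi,m_s)$ from $p$
to $q$ with cost as close to $\dns(p,q)$ as we wish. Fix $Z_*$ with
$\max\{Z(p),Z(q)\}<Z_*<Z_R$; note that $Z_*>1$. The function
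$G(s,t):=Z(\pi P_th_s)$ is $C^1$ on $[0,1]\times[0,\infty)$ and tends to $1$,
uniformly in $s$, as $t\to\infty$. By \eqref{eq:gradF}, $\partial_tG\le0$
everywhere and $\partial_tG<0$ on the compact set $\{G\ge Z_*\}$. Therefore
\[
t(s):=\min\{t\ge0:G(s,t)\le Z_*\}
\]
is Lipschitz, and $t(0)=t(1)=0$. The curve $k_s:=P_{t(s)}h_s$ is Lipschitz in
$L^2(\pi)$, and for almost every $s$,
\[
P_{t(s)}\dot h_s=\dot k_s-t'(s)\,\LL k_s .
\]
Almost everywhere on $\{t(s)=0\}$ we have $t'(s)=0$. On the open set
$\{t(s)>0\}$ the value $\FF(k_s)$ is constant, so $\dot k_s$ is orthogonal to
$\LL k_s$ by \eqref{eq:gradF}. In either case, by \eqref{eq:contract},
\[
|\dot k_s|_{k_s}\le|P_{t(s)}\dot h_s|_{k_s}\le|\dot h_s|_{h_s}
\le E(h_s\pi,m_s)^{1/2}.
\]
Under fixed two-sided bounds on $h$, the field $\nabla\psi\in L^2(\pi)$ depends
continuously on $(\nu,h)\in L^2(\pi)\times L^2(\pi)$. So the minimal flux of
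$(k_s\pi)$ is measurable in $s$. We have obtained a competitor with $Z\le Z_*$
and no larger cost. Reparametrizing it and applying Step 1 once more proves (a).

\smallskip
\emph{Step 4: proof of (b).} Let $f>0$ be smooth and constant outside a compact
set. By \eqref{eq:gradF},
\[
I(t):=|\LL P_tf|_{P_tf}^2=E(\pi P_tf,-\pi\nabla P_tf)
=-\frac{\mathrm{d}}{\mathrm{d}t}\FF(P_tf).
\]
By \eqref{eq:contract}, $e^{2Kt}I(t)$ is nonincreasing. Hence $tI(t)\le\FF(f)$,
and splitting the integral at $t=1$ gives
\begin{equation}\label{eq:tal}
\int_0^\infty I(t)^{1/2}\ud t\le(2+K^{-1})\,\FF(f)^{1/2}.
\end{equation}
Let $u=(p-q)/\pi$ and $f_\pm=\frac12\bigl(\sqrt{u^2+\eps^2}\pm u\bigr)$. These
two functions have the same $\pi$-mean, and $0<f_\pm\le|u|+\eps$. For small
$\eps$,
\[
w:=p/\pi-f_+=q/\pi-f_-\ge\min\{p,q\}/\pi-\eps/2\ge0 .
\]
The curves $(w+P_tf_\pm)\pi$, $0\le t\le\infty$, with fluxes
$-\pi\nabla P_tf_\pm$, lead from $p$ and from $q$ to the same density. Since $E$
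is nonincreasing in the density, \eqref{eq:tal} bounds their costs by
$C\|f_\pm\|_{L^\alpha(\pi)}^{\alpha/2}$. Letting $\eps\to0$ proves (b).
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGS}
L.~Ambrosio, N.~Gigli, and G.~Savar\'e, \emph{Gradient flows in metric spaces
and in the space of probability measures}, 2nd ed., Birkh\"auser, 2008.

\bibitem{BGL}
D.~Bakry, I.~Gentil, and M.~Ledoux, \emph{Analysis and geometry of Markov
diffusion operators}, Springer, 2014.

\bibitem{BB}
J.-D.~Benamou and Y.~Brenier, \emph{A computational fluid mechanics solution to
the Monge-Kantorovich mass transfer problem}, Numer. Math. \textbf{84} (2000),
375--393.

\bibitem{CLL}
Y.~Cao, J.~Lu, and Y.~Lu, \emph{Exponential decay of R\'enyi divergence under
Fokker-Planck equations}, J. Stat. Phys. \textbf{176} (2019), 1172--1184;
arXiv:1805.06554.

\bibitem{CLSS}
J.~A.~Carrillo, S.~Lisini, G.~Savar\'e, and D.~Slep\v{c}ev, \emph{Nonlinear
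mobility continuity equations and generalized displacement convexity},
J. Funct. Anal. \textbf{258} (2010), 1273--1309.

\bibitem{CELSZ}
S.~Chewi, M.~A.~Erdogdu, M.~Li, R.~Shen, and M.~S.~Zhang, \emph{Analysis of
Langevin Monte Carlo from Poincar\'e to log-Sobolev}, arXiv:2112.12662.

\bibitem{DNS1}
J.~Dolbeault, B.~Nazaret, and G.~Savar\'e, \emph{A new class of transport
distances between measures}, Calc. Var. Partial Differential Equations
\textbf{34} (2009), 193--231; arXiv:0803.1235.

\bibitem{DNS2}
J.~Dolbeault, B.~Nazaret, and G.~Savar\'e, \emph{From Poincar\'e to logarithmic
Sobolev inequalities: a gradient flow approach}, SIAM J. Math. Anal.
\textbf{44} (2012), 3186--3216; arXiv:1105.4511.

\bibitem{JM}
R.~L.~Jerrard and C.~Maor, \emph{Vanishing geodesic distance for right-invariant
Sobolev metrics on diffeomorphism groups}, Ann. Global Anal. Geom. \textbf{55}
(2019), 631--656.

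\bibitem{JKO}
R.~Jordan, D.~Kinderlehrer, and F.~Otto, \emph{The variational formulation of
the Fokker-Planck equation}, SIAM J. Math. Anal. \textbf{29} (1998), 1--17.

\bibitem{LiLu}
B.~Li and J.~Lu, \emph{Space-time log-Sobolev inequality and hypocoercive
hypercontractivity for underdamped Langevin dynamics}, arXiv:2605.25083.

\bibitem{LPS}
J.-G.~Liu, R.~L.~Pego, and D.~Slep\v{c}ev, \emph{Least action principles for
incompressible flows and geodesics between shapes}, Calc. Var. Partial
Differential Equations \textbf{58} (2019); arXiv:1604.03387.

\bibitem{MM}
P.~W.~Michor and D.~Mumford, \emph{Vanishing geodesic distance on spaces of
submanifolds and diffeomorphisms}, Doc. Math. \textbf{10} (2005), 217--245.

\bibitem{Otto}
F.~Otto, \emph{The geometry of dissipative evolution equations: the porous
medium equation}, Comm. Partial Differential Equations \textbf{26} (2001),
101--174.

\bibitem{VW}
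S.~S.~Vempala and A.~Wibisono, \emph{Rapid convergence of the unadjusted
Langevin algorithm: isoperimetry suffices}, Advances in Neural Information
Processing Systems \textbf{32} (2019); arXiv:1903.08568.

\end{thebibliography}

\end{document}
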